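\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\G}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Self-normalized tests for overlapping samples\\ and Student's statistic under nonpositive correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dette, M\"ollenhoff and Wied (2025) developed a self-normalized test for a relevant difference between two conditional distribution functions. Their theory covers independent samples, while their application compares two waves of a panel. We determine how far independence can be relaxed when some individuals occur in both samples at unknown positions. Let $\rho$ be the standardized covariance of an individual's two contributions to the statistic. For equal sample sizes and every $0<|\rho|<1$, some pattern of overlap makes the test exceed its level. With the authors' tuning and a nominal level of $0.05$, its worst-case asymptotic size over $0\le\rho<1$ lies between $0.14$ and $0.22$. For sufficiently small trimming it equals $1/2$.

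If $\rho<0$, no self-normalizer that is exact under independence is valid for every pattern. If $0\le\rho<1$, a Student normalizer with at most $14$ blocks is valid for every pattern at all levels up to $0.05$. This follows from a new Gaussian inequality. For normalizers defined by a graph Laplacian, the worst case over nonpositively correlated vectors equals the worst case over independent ones. In particular, the Bakirov--Sz\'ekely bound for Student's statistic holds for all variances and all critical values if and only if all correlations are nonpositive.
\end{abstract}

\section{Introduction}

Distribution regression (Foresi and Peracchi, 1995; Chernozhukov et al., 2013) is a standard tool for comparing conditional income distributions over time. In this model Dette, M\"ollenhoff and Wied (2025), henceforth DMW, test the relevant hypotheses
\begin{equation}\label{hyp}
H_0: M\le\Delta\qquad\text{versus}\qquad H_1: M>\Delta ,
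\end{equation}
where $M$ is the $L^2$-distance between two conditional distribution functions and $\Delta>0$ is a threshold. Following Lobato (2001), Shao (2010) and Dette et al.\ (2020), they avoid variance estimation by recomputing the statistic on initial segments of the two data files and normalizing by its fluctuation.

DMW prove validity for independent samples. Their Remark 3.3(a) suggests that independence can be relaxed as long as the sequential estimates keep a Brownian limit. The question matters for their application, which compares the 2013 and 2020 waves of the German Socio-Economic Panel. In a panel some persons appear in both waves, some drop out and others join. A person who stays need not occupy the same position in the two files. Since incomes are persistent and the statistic is based on a difference, one might expect that ignoring the overlap is conservative. We show that this is false for the test of DMW, and that it becomes true with a different normalizer.

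The closest earlier result is the theorem of Bakirov and Sz\'ekely (2006). They found the largest tail probability of Student's statistic for \emph{independent} centered normal variables with arbitrary variances, and showed that the $t$-test is conservative at small levels. Ibragimov and M\"uller (2010, 2016) based a general method of inference on this fact, which requires asymptotically independent block estimates. M\"uller and Watson (2022) control the size of related tests under spatial correlation by comparing eigenvalues of quadratic forms, a device that we use as well. It is known that changing variances destroy the pivotality of the usual self-normalized statistics; see Zhao and Li (2013) and Heinrichs and Mies (2026) for modifications in other problems. Samples with a lost pairing are studied by Bai and Hsing (2005) and, for two-sample testing, in the preprints arXiv:2312.14689 and arXiv:2612.23593.

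Two waves of a panel produce two effects at once. Uneven attrition gives the blocks different variances, and persons who fall into different blocks in the two files make the blocks negatively correlated. The Bakirov--Sz\'ekely theorem handles the first effect alone. Anderson's inequality handles the second if numerator and denominator are independent, which fails in general once the variances differ. Our main result, Theorem \ref{main}, shows that nonpositive correlations never increase the worst case caused by unequal variances. It holds in every dimension and for every critical value, and it covers both Student's normalizer and the partial sum normalizers used for relevant hypotheses. To our knowledge it is new already for Student's statistic.

Section \ref{sec2} introduces the sampling model. Section \ref{sec3} proves the Gaussian inequality and a converse. In Section \ref{sec4} we bound the worst-case size of the test of DMW from both sides, give a test that is valid under nonnegative dependence, and show that no self-normalizer can extend this guarantee to negative dependence. Two auxiliary results are proved in the Appendix.

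\section{Distribution regression with overlapping samples}\label{sec2}

For $\ell=1,2$, file $\ell$ contains the observations $W_i^\ell=(X_i^\ell,Y_i^\ell)$, $i=1,\dots,n_\ell$, with conditional distribution function $F^\ell(y|x)=\Lambda(x^\top\beta_\ell(y))$ for a known link $\Lambda$. For a fixed covariate $x$ and a compact interval $I$ put
\[
d(y)=F^1(y|x)-F^2(y|x),\qquad M^2=\int_I d^2(y)\,dy .
\]
Let $\hat T_n(t)$ be the estimate of $M^2$ obtained from binary regressions on the first $\lfloor n_\ell t\rfloor$ observations of each file. Write $\hat T_n=\hat T_n(1)$ and $n=n_1+n_2$. For a trimming constant $\epsilon\in(0,1)$ and a level $\alpha\in(0,1/2)$, DMW reject $H_0$ if
\begin{equation}\label{dmw}
\hat T_n>\Delta^2+q\Big(\int_\epsilon^1\{\hat T_n(t)-\hat T_n\}^2dt\Big)^{1/2}.
\end{equation}
Here $q>0$ is the $(1-\alpha)$-quantile of $\B(1)/V(\B)$, where $\B$ is a standard Brownian motion and
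\[
V^2(f)=\int_\epsilon^1\{f(t)/t-f(1)\}^2dt .
\]

We describe the overlap by a \emph{linkage}. This is a deterministic set $\mathcal P_n$ of pairs $(i,j)$ in which each $i\le n_1$ and each $j\le n_2$ occurs at most once. The pair $(i,j)$ means that $W_i^1$ and $W_j^2$ belong to the same individual. None of the tests below uses the linkage.

\begin{assumption}\label{ass}\hfill
\begin{enumerate}
\item Different individuals are independent. Linked pairs are distributed as a fixed pair $(W^1,W^2)$, and unlinked observations in file $\ell$ as $W^\ell$. Moreover, $n_1/n\to\omega\in(0,1)$.
\item There are centered variables $\phi_\ell(W^\ell)$ with finite variances $\sigma_\ell^2$ such that, for every $\epsilon>0$ and uniformly in $t\in[\epsilon,1]$,
\begin{equation}\label{lin}
t\{\hat T_n(t)-M^2\}=\frac1{n_1}\sum_{i\le n_1t}\phi_1(W_i^1)-\frac1{n_2}\sum_{j\le n_2t}\phi_2(W_j^2)+o_{\PP}(n^{-1/2}).
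\end{equation}
\item We have $\tau^2>0$ and $|\rho|<1$, where
\[
\tau^2=\frac{\sigma_1^2}{\omega}+\frac{\sigma_2^2}{1-\omega},\qquad
\rho=\frac{2\,\E[\phi_1(W^1)\phi_2(W^2)]}{\tau^2\sqrt{\omega(1-\omega)}}.
\]
\end{enumerate}
\end{assumption}

Each file on its own is an i.i.d.\ sample. Part 2 is the linearization behind the test of DMW. It results from a Bahadur expansion for each file separately (their Theorem A.1), so it is not affected by the linkage. The condition $|\rho|<1$ holds whenever the two influence functions are not perfectly correlated.

The linkage enters the limit through the measure
\[
C_n=(n_1n_2)^{-1/2}\sum_{(i,j)\in\mathcal P_n}\delta_{(i/n_1,\,j/n_2)}
\]
on $[0,1]^2$. Its mass is at most one. To bound a rejection probability asymptotically, we may therefore pass to a subsequence along which $C_n$ converges weakly to a measure $C$. Lemma \ref{clt} then gives
\begin{equation}\label{weak}
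\big\{\sqrt n\,t(\hat T_n(t)-M^2)/\tau\big\}_{t\in[\epsilon,1]}\leadsto\{\G(t)\}_{t\in[\epsilon,1]},
\end{equation}
where $\G$ is a continuous centered Gaussian process on $[0,1]$ with $\G(0)=0$ and, for step functions $f$,
\begin{equation}\label{cov}
\Var\Big(\int f\,d\G\Big)=\int_0^1f^2(s)\,ds-\rho\int f(s)f(t)\,C(ds,dt)\ \ge\ (1-|\rho|)\int_0^1f^2(s)\,ds .
\end{equation}
If $\rho\ge0$, the increments of $\G$ over disjoint intervals are nonpositively correlated.

By a \emph{self-normalized test} we mean a rule that rejects if
\begin{equation}\label{sn}
\hat T_n>\Delta^2+\mathcal V(\hat B_n),\qquad \hat B_n(t)=t\{\hat T_n(t)-\hat T_n\},
\end{equation}
where $\mathcal V:\ell^\infty[\epsilon,1]\to[0,\infty)$ is continuous and positively homogeneous. The test \eqref{dmw} has this form. At the boundary $M=\Delta$, the rejection probability of \eqref{sn} converges to
\begin{equation}\label{limit}
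\PP\big(\G(1)>\mathcal V(\G^\circ)\big),\qquad \G^\circ(t)=\G(t)-t\G(1).
\end{equation}
Indeed, by \eqref{cov} we may represent $\G$ as $\sqrt{1-|\rho|}\,\B$ plus an independent process. Since $\B(1)$ is independent of the Brownian bridge, the event $\G(1)=\mathcal V(\G^\circ)$ has probability zero, and the continuous mapping theorem applies.

\begin{example}\label{ex}
(a) Every $\rho\in(-1,1)$ occurs. Take $n_1=n_2$, $X^\ell\equiv1$, the probit link and $I=[-1,1]$. Let $Y^1=U_1-\delta$ and $Y^2=U_2+\delta$, where $\delta>0$ and $(U_1,U_2)$ is bivariate normal with standard marginals. The estimators are empirical distribution functions, so \eqref{lin} holds with
\[
\phi_\ell=\psi(Y^\ell)-\E\psi(Y^\ell),\qquad \psi(z)=2\int_I d(y)1\{z\le y\}\,dy .
\]
As $\delta\to0$, $\psi/\delta$ converges uniformly to a bounded continuous nonconstant function that is odd up to an additive constant. Hence $\rho\to\pm1$ if $U_2=\pm U_1$. Varying the correlation of $U_1$ and $U_2$ gives all intermediate values. Rescaling the outcomes and $I$ makes $M$ equal to any given $\Delta$.

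(b) Let $n_1=n_2$. We call a linkage \emph{aligned} if it contains only pairs $(i,i)$. For a step function $r:[0,1]\to[0,1]$, link a fraction $r(s)$ of the individuals near position $sn_1$. Then $C$ is the measure $r(s)ds$ on the diagonal, and $\G$ has independent increments with variance rate $1-\rho r(s)$. With $\rho$ close enough to one, any positive step function is such a rate up to a constant factor.
\end{example}

\section{Self-normalization under nonpositive correlation}\label{sec3}

Let $k\ge2$, let $w\in\mathbb R^k$ be a probability vector, and let $L$ be the Laplacian of a connected weighted graph on $\{1,\dots,k\}$. Thus $L$ is positive semidefinite, its off-diagonal entries are nonpositive, and its kernel is spanned by $\one=(1,\dots,1)^\top$. With the Moore--Penrose inverse $L^+$ define
\begin{equation}\label{graph}
N^2(z)=(z-w\one^\top z)^\top L^+(z-w\one^\top z),\qquad z\in\mathbb R^k .
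\end{equation}
Two cases will be used. For the complete graph with edge weights $(k-1)/k^2$ and $w=\one/k$,
\begin{equation}\label{student}
N^2(z)=\frac k{k-1}\sum_{j=1}^k(z_j-\bar z)^2 ,
\end{equation}
and $\one^\top z/N(z)$ is Student's statistic. For the path whose edge $\{j,j+1\}$ has weight $1/a_j$,
\begin{equation}\label{path}
N^2(z)=\sum_{j=1}^{k-1}a_j\Big(\sum_{i\le j}(z_i-w_i\one^\top z)\Big)^2 ,
\end{equation}
as one sees by solving $Lv=z-w\one^\top z$ successively for the differences $v_j-v_{j+1}$.

\begin{theorem}\label{main}
Let $N$ be given by \eqref{graph} and let $c>0$. For a centered Gaussian vector $Z$ with covariance matrix $S$, put $p(S)=\PP(\one^\top Z>cN(Z))$. If $\Sigma$ is a covariance matrix with $\Sigma_{ij}\le0$ for all $i\ne j$, then
\[
p(\Sigma)\le\sup\{p(D): D\text{ diagonal with nonnegative entries}\}.
\]
\end{theorem}

\begin{proof}
Put $P=I_k-w\one^\top$ and $A=\one\one^\top-c^2P^\top L^+P$. By symmetry, $2p(S)=\PP(Z^\top AZ>0)$. Define
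\[
H=c^{-2}L-ww^\top .
\]
From $Pw=0$, $PL=L$, $P^\top\one=0$ and $L^+L=I_k-\one\one^\top/k$ we obtain $-AH=\one w^\top+P^\top=I_k$. Thus $A=-H^{-1}$. The matrix $H$ has exactly one negative eigenvalue, because it is a rank-one perturbation of a positive semidefinite matrix and $\one^\top H\one=-1$. Like $\Sigma$, it has nonpositive off-diagonal entries.

For a covariance matrix $S$ let $K_S=S^{1/2}AS^{1/2}$. This matrix has at most one positive eigenvalue. Denote it by $\mu(S)$, with $\mu(S)=0$ if there is none. Let $\nu_1(S)\ge\dots\ge\nu_{k-1}(S)$ be the absolute values of the negative eigenvalues, padded with zeros. With independent standard normal variables $\xi_j$,
\begin{equation}\label{spec}
2p(S)=\PP\Big(\mu(S)\xi_0^2>\sum_{j=1}^{k-1}\nu_j(S)\xi_j^2\Big).
\end{equation}
For $\theta\ne0$, taking the two Schur complements shows that
\[
\begin{pmatrix}H&S^{1/2}\\S^{1/2}&\theta^{-1}I_k\end{pmatrix}
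\]
is congruent both to $H\oplus(\theta^{-1}I_k+K_S)$ and to $(H-\theta S)\oplus\theta^{-1}I_k$. Let $n_-(\cdot)$ denote the number of negative eigenvalues. We apply Sylvester's law of inertia, counting positive eigenvalues for $\theta=-1$ and negative ones for $\theta>0$. This gives
\begin{align}
H+S\succ0&\iff\mu(S)>1,\label{in1}\\
n_-(H-\theta S)&=1+\#\{j:\nu_j(S)>1/\theta\},\qquad\theta>0.\label{in2}
\end{align}

If $\mu(\Sigma)=0$, then $p(\Sigma)=0$. Otherwise we rescale $\Sigma$, which does not change $p(\Sigma)$, so that $\mu(\Sigma)=1$. Fix $\eta>0$ and put $S=(1+\eta)\Sigma$. Then $H+S\succ0$ by \eqref{in1}. Lemma \ref{matrix} provides a diagonal matrix $D$ with nonnegative entries such that
\[
H+D\succ0,\qquad n_-(H-\theta D)\le n_-(H-\theta S)\quad\text{for all }\theta>0 .
\]
By \eqref{in1} and \eqref{in2}, $\mu(D)>1$ and $\nu_j(D)\le(1+\eta)\nu_j(\Sigma)$ for every $j$. Hence
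\[
2p(D)\ge\PP\Big(\xi_0^2>(1+\eta)\sum_j\nu_j(\Sigma)\xi_j^2\Big).
\]
By \eqref{spec}, the right-hand side increases to $2p(\Sigma)$ as $\eta\downarrow0$.
\end{proof}

For Student's statistic the supremum in Theorem \ref{main} is known. Let $t_m$ be a Student variable with $m$ degrees of freedom, and $t_{m,1-\alpha}$ its $(1-\alpha)$-quantile. Bakirov and Sz\'ekely (2006) proved that for $c>1$ the supremum equals
\begin{equation}\label{bs}
s_k(c)=\max_{R<j\le k}\PP\Big(t_{j-1}>\sqrt{\tfrac{R(j-1)}{j-R}}\Big),\qquad R=\frac{kc^2}{c^2+k-1},
\end{equation}
where $j$ runs through the integers. The $j$th term corresponds to $j$ equal variances and $k-j$ zero variances. Moreover,
\begin{equation}\label{levels}
s_k(t_{k-1,1-\alpha})=\alpha\quad\text{if }\alpha\le\Phi(-\sqrt3)=0.0416\ldots,\quad\text{or if }\alpha\le0.05\text{ and }k\le14 .
\end{equation}
See also Ibragimov and M\"uller (2010, Theorem 1), where \eqref{levels} is stated for two-sided tests.

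\begin{corollary}\label{iff}
Let $N$ be given by \eqref{student} and let $\Gamma$ be a $k\times k$ correlation matrix. The following are equivalent.
\begin{enumerate}
\item[(i)] $\PP(\one^\top Z>cN(Z))\le s_k(c)$ for every $c>1$ and every centered Gaussian vector $Z$ with correlation matrix $\Gamma$.
\item[(ii)] $\Gamma_{ij}\le0$ for all $i\ne j$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{main} and \eqref{bs} show that (ii) implies (i). Assume (i). Keep $\Var Z_i=\Var Z_j=1$ and let the other variances tend to zero. The rejection region is open, so
\[
\PP\big(Z_i+Z_j>0,\ (Z_i+Z_j)^2>R(Z_i^2+Z_j^2)\big)\le s_k(c).
\]
Let $c\downarrow1$, so that $R\downarrow1$. The right-hand side tends to $\max_{m<k}\PP(t_m>1)=1/4$. The left-hand side tends to $\PP(Z_i>0,Z_j>0)=1/4+\arcsin(\Gamma_{ij})/(2\pi)$. Hence $\Gamma_{ij}\le0$.
\end{proof}

\section{Relevant differences between two waves of a panel}\label{sec4}

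We begin with the test \eqref{dmw}. Let $\bar\alpha$ be the supremum of the upper limit of its rejection probability over all sequences of linkages and all models (including the interval $I$) that satisfy Assumption \ref{ass} with $M=\Delta$ and $\rho\ge0$. For the distribution function $F$ of a probability measure on $[0,1]$ put
\[
\alpha(F)=\PP\big(\B(1)>qV(\B\circ F)\big).
\]

\begin{theorem}\label{fail}
Let $\epsilon\in(0,1/2]$, $\alpha\in(0,1/2)$ and $v_\epsilon=2-2\log2-\epsilon$.
\begin{enumerate}
\item[(a)] In every model satisfying Assumption \ref{ass} with $n_1=n_2$, $M=\Delta$ and $\rho\ne0$, there are aligned linkages for which the rejection probability of \eqref{dmw} converges to a limit larger than $\alpha$.
\item[(b)] If $q^2v_\epsilon<1$, then $\bar\alpha=1/2$. For each $\alpha$ this is the case when $\epsilon$ is sufficiently small.
\item[(c)] If $q^2v_\epsilon>1$, then aligned linkages are least favorable, and
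\[
\bar\alpha=\sup_F\alpha(F)\le\frac1\pi\arctan\frac1{q\sqrt{v_\epsilon}} .
\]
\item[(d)] For $\epsilon=0.1$ and the $5\%$ critical value $q=1.7546$ used by DMW, $0.141<\bar\alpha<0.214$.
\end{enumerate}
\end{theorem}

\begin{proof}
Norms and inner products refer to $L^2[\epsilon,1]$. Put $g_s(t)=1\{s\le t\}/t-1$ and $v(s)=\|g_s\|^2$. Then $v$ is constant on $[0,\epsilon]$ and
\[
v(s)=1/s+2\log s-\epsilon\quad(\epsilon\le s\le1),\qquad \min_sv(s)=v(1/2)=v_\epsilon .
\]

(a) Let $b(t)=\B(t)/t-\B(1)$, which is independent of $\B(1)$. Define
\[
\Psi(z,g)=\E\,\Phi(z-q\|b+g\|),\qquad (z,g)\in\mathbb R\times L^2[\epsilon,1].
\]
The first five Karhunen--Lo\`eve coordinates of $b$ have a bounded joint density, so $\sup_g\E\|b+g\|^{-4}<\infty$. The second derivative of the norm at $h$ is bounded by $1/\|h\|$. We may therefore differentiate twice under the expectation, and $\Psi$ has a bounded continuous second derivative. Let $\kappa(s)$ be its second derivative at the origin in the direction $(1,g_s)$. Write $U=\|b\|$ and $\varphi=\Phi'$. Using the symmetry of $b$, we find
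\begin{equation}\label{kappa}
\kappa(s)=\E[qU\varphi(qU)]-v(s)\,\E\Big[\frac{q\varphi(qU)}U\Big]
+\E\Big[\varphi(qU)\Big(\frac{q^3}U+\frac q{U^3}\Big)\langle b,g_s\rangle^2\Big].
\end{equation}

For an interval $J$ and an independent Brownian motion $\B'$, let
\[
\G_\eta(t)=\B(t)+\sqrt\eta\int_0^t1_J\,d\B'.
\]
This process has independent increments with variance rate $1+\eta1_J$. A Taylor expansion gives
\begin{equation}\label{taylor}
\PP\big(\G_\eta(1)>qV(\G_\eta)\big)=\E\,\Psi\Big(\sqrt\eta\int_J(1,g_s)\,d\B'(s)\Big)
=\alpha+\frac\eta2\int_J\kappa(s)\,ds+o(\eta).
\end{equation}
For $J=[0,1]$ the left-hand side equals $\alpha$ by scale invariance. Thus $\int_0^1\kappa=0$.

The continuous function $\kappa$ is not constant. Indeed, $\partial_s\langle b,g_s\rangle=-b(s)/s$ for $s>\epsilon$. The derivative of the last term in \eqref{kappa} is therefore bounded in absolute value by a constant times $\E[(1+U^{-2})|b(s)|]$. This tends to zero as $s\uparrow1$, because $\E b^2(s)=1/s-1$. Since $v'(1)=1$, we conclude that $\kappa'(s)<0$ near $s=1$.

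Consequently $\kappa>0$ on some interval $J$, and \eqref{taylor} exceeds $\alpha$ for small $\eta$. For small $\eta$, Example \ref{ex}(b) produces a multiple of the rate $1+\eta1_J$. If $\rho>0$ we take $r$ proportional to $1_{J^c}$, and if $\rho<0$ we take it proportional to $1_J$. The claim follows from \eqref{limit}.

(b) If $F_m\to F$ weakly, then $V(\B\circ F_m)\to V(\B\circ F)$ almost surely by bounded convergence. Hence $\liminf\alpha(F_m)\ge\alpha(F)$. Distributions with positive step densities are weakly dense, so Example \ref{ex} shows, for any $q$ and using only aligned linkages, that
\begin{equation}\label{lower}
\bar\alpha\ge\sup_F\alpha(F).
\end{equation}
If $F$ is the point mass at $1/2$, then $V(\B\circ F)=\sqrt{v_\epsilon}\,|\B(1)|$. Thus $\alpha(F)=1/2$ when $q^2v_\epsilon<1$. On the other hand, \eqref{limit} never exceeds $1/2$. Finally, $\int_\epsilon^1\B^2(t)t^{-2}dt\to\infty$ almost surely as $\epsilon\to0$, by the ergodic theorem for the process $e^{u/2}\B(e^{-u})$. Therefore $V(\B)\to\infty$ and $q\to0$.

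(c) Fix $F$. The variable $Q=\B^2(1)-q^2V^2(\B\circ F)$ is a quadratic form in a Gaussian element, and $Q\le\B^2(1)$. It is therefore distributed as $\mu\xi_0^2-\sum_{j\ge1}\nu_j\xi_j^2$ with $0\le\mu\le1$ and $\nu_j\ge0$. Taking expectations gives
\[
\sum_j\nu_j-\mu=q^2\int v\,dF-1\ge q^2v_\epsilon-1>0 .
\]
In particular, $Q$ has no atoms and $\sum_j\nu_j\ge\mu q^2v_\epsilon$. If $\mu=0$, then $\alpha(F)=0$. Otherwise we use that $y\mapsto\PP(\xi_0^2>y)$ is decreasing and convex on $[0,\infty)$. Jensen's inequality with weights proportional to the $\nu_j$ yields
\[
2\alpha(F)=\PP(Q>0)\le\PP(\xi_0^2>q^2v_\epsilon\xi_1^2)=\frac2\pi\arctan\frac1{q\sqrt{v_\epsilon}} .
\]

It remains to reverse \eqref{lower}. Let $\G$ be any limit in \eqref{weak} with $\rho\ge0$. Put $t_0=0$, take equally spaced points $\epsilon=t_1<\dots<t_k=1$, and define
\[
V_k^2(f)=\sum_{j=1}^{k-1}(t_{j+1}-t_j)\{f(t_j)/t_j-f(1)\}^2 .
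\]
As a function of the increments of $f$, with $f(0)=0$, this has the form \eqref{path} with $w_j=t_j-t_{j-1}$ and $a_j=(t_{j+1}-t_j)/t_j^2$. The increments of $\G$ are nonpositively correlated. By Theorem \ref{main} there is a distribution $F_k$ on $\{t_1,\dots,t_k\}$ with
\[
\PP\big(\G(1)>qV_k(\G)\big)\le\PP\big(\B(1)>qV_k(\B\circ F_k)\big)+1/k .
\]
Along a subsequence, $F_k$ converges weakly to some $F$. Since $F_k$ is constant on each $[t_j,t_{j+1})$, bounded convergence gives $V_k(\B\circ F_k)\to V(\B\circ F)$ almost surely. As $Q$ has no atoms, the right-hand side tends to $\alpha(F)$. Moreover, $V_k(\G)\to V(\G)$ almost surely. By Fatou's lemma, $\PP(\G(1)>qV(\G))\le\alpha(F)$.

(d) Here $q\sqrt{v_\epsilon}=1.2575\ldots$, and (c) gives the upper bound. For the lower bound let $F$ have mass $8/57$ at $0.2$ and mass $49/57$ at $0.6$. Let $\zeta_1,\zeta_2$ be the two independent jumps of $\B\circ F$, and put $u=\zeta_1/(\zeta_1+\zeta_2)$. Integration gives
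\[
\frac{V^2(\B\circ F)}{\B^2(1)}=\frac{10}3u^2-2u\log3+\frac{47}{30}+2\log\frac35 .
\]
This convex function is smaller than $0.323$ at $u=1/8$ and at $u=8/15$, while $q^{-2}>0.324$. So the event defining $\alpha(F)$ occurs whenever both jumps are positive and $1/7\le\zeta_1/\zeta_2\le8/7$. After standardization this is the sector between the slopes $1/\sqrt8$ and $\sqrt8$. Its probability is $\arcsin(7/9)/(2\pi)>0.141$, and \eqref{lower} completes the proof.
\end{proof}

The same sequential estimates can be normalized in a way that tolerates the overlap. With $\hat B_n$ from \eqref{sn}, $\hat B_n(0)=0$ and a fixed $k\ge2$, we reject $H_0$ if
\begin{equation}\label{new}
\hat T_n>\Delta^2+c\,\hat U_n,\qquad
\hat U_n^2=\frac k{k-1}\sum_{j=1}^k\Big\{\hat B_n\Big(\frac jk\Big)-\hat B_n\Big(\frac{j-1}k\Big)\Big\}^2 .
\end{equation}
This is a sequential form of the block $t$-test of Ibragimov and M\"uller (2010). For $k=10$ it uses only estimates that already enter \eqref{dmw} with $\epsilon=0.1$. The next result gives its exact worst-case size and shows that the sign of $\rho$ marks the limit of self-normalization.

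\begin{theorem}\label{valid}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] If $\rho\ge0$ and $c>1$, then for every sequence of linkages the rejection probability of \eqref{new} tends to $0$ if $M<\Delta$ and to $1$ if $M>\Delta$. If $M=\Delta$, then
\[
\limsup_{n\to\infty}\PP(\hat T_n>\Delta^2+c\,\hat U_n)\le s_k(c),
\]
and the supremum of the left-hand side over all such models and linkages equals $s_k(c)$.
\item[(b)] Let $(\alpha,k)$ be as in \eqref{levels} and $c=t_{k-1,1-\alpha}$. Then \eqref{new} has asymptotic level $\alpha$ for all $\rho\ge0$ and all linkages. For independent samples and $M=\Delta$, its rejection probability tends to $\alpha$.
\item[(c)] Consider any self-normalized test \eqref{sn} whose rejection probability tends to $\alpha\in(0,1/2)$ for independent samples with $M=\Delta$. In every model with $n_1=n_2$, $M=\Delta$ and $\rho<0$, there are linkages for which its rejection probability converges to a limit larger than $\alpha$.
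\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{lin}, $\hat T_n\to M^2$ and $\hat U_n\to0$ in probability. This settles the cases $M\ne\Delta$. If $M=\Delta$, the limit \eqref{limit} equals $\PP(\one^\top Z>cN(Z))$, where $Z_j=\G(j/k)-\G((j-1)/k)$ and $N$ is given by \eqref{student}. By \eqref{cov} the $Z_j$ are nonpositively correlated, so Corollary \ref{iff} gives the bound. By Example \ref{ex}, every diagonal covariance matrix with positive entries occurs up to a constant factor. Since the rejection region is open, the supremum over these matrices is $s_k(c)$.

(b) The first claim follows from (a) and \eqref{levels}. For independent samples the $Z_j$ are i.i.d., which gives the second.

(c) Link all individuals by permutations for which $C_n$ converges to the uniform distribution on $[0,1]^2$. Almost every sequence of uniform random permutations has this property. By \eqref{cov}, $\G$ has covariance $\min(s,t)-\rho st$. Thus $\G^\circ$ is distributed as a standard Brownian bridge $\B^\circ$ and is independent of $\G(1)\sim\mathcal N(0,1-\rho)$. The limit \eqref{limit} is
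\[
\E\,\Phi\big(-\mathcal V(\B^\circ)/\sqrt{1-\rho}\,\big)>\E\,\Phi\big(-\mathcal V(\B^\circ)\big)=\alpha .
\]
The inequality is strict because $\alpha<1/2$ forces $\PP(\mathcal V(\B^\circ)>0)>0$.
\end{proof}

\begin{remark}
Under the conditions of Theorem \ref{valid}(b), $\{(\hat T_n-c\,\hat U_n)\vee0\}^{1/2}$ is an asymptotic lower $(1-\alpha)$-confidence bound for $M$. It can replace the data-driven threshold in Remark 3.1 of DMW.
\end{remark}

\begin{remark}
The condition $\rho\ge0$ concerns the influence functions. In the model without covariates, $\rho$ has the sign of
\[
\int_I\int_I d(y)d(y')\big\{\PP(Y^1\le y,Y^2\le y')-F^1(y)F^2(y')\big\}\,dy\,dy' .
\]
It is therefore nonnegative if an individual's two outcomes are positively quadrant dependent and the distribution functions do not cross on $I$. In general the sign has to be justified in the application.
\end{remark}

\begin{remark}
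(a) For $\rho\ge0$, the failure of \eqref{dmw} requires overlap that is spread unevenly through the files. Suppose that the two marginals of $C$ add up to $2m$ times Lebesgue measure. By \eqref{cov}, $\G(1)$ then has variance $1-\rho m$ and is independent of $\G^\circ$, whose covariance dominates that of $\sqrt{1-\rho m}\,\B^\circ$. The inequality of Anderson (1955) shows that \eqref{dmw} keeps its level. This covers balanced panels in any order. We have not examined the files used by DMW and make no claim about their empirical findings.

(b) By part (a), shuffling the two files independently also makes \eqref{dmw} valid under Assumption \ref{ass} with $\rho\ge0$. However, it discards the precision gained from alignment. For aligned files with a constant linked fraction $m$, the test \eqref{new} with the Student quantile is asymptotically exact, and its normalizer shrinks by the factor $\sqrt{1-\rho m}$. After shuffling, the normalizer has the same limit law as for independent samples. Shuffling also destroys serial or cluster structure. The size bound in Theorem \ref{valid}(a) needs only a nonsingular centered Gaussian limit of the $k$ increments with nonpositive correlations. It therefore remains true for dependent or heterogeneous observations whenever such a limit holds.
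\end{remark}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

\textsc{Anderson, T. W.} (1955): ``The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities,'' \emph{Proceedings of the American Mathematical Society}, 6, 170--176.

\textsc{Bai, Z. and T. Hsing} (2005): ``The Broken Sample Problem,'' \emph{Probability Theory and Related Fields}, 131, 528--552.

\textsc{Bakirov, N. K. and G. J. Sz\'ekely} (2006): ``Student's $t$-Test for Gaussian Scale Mixtures,'' \emph{Journal of Mathematical Sciences}, 139, 6497--6505.

\textsc{Berman, A. and R. J. Plemmons} (1994): \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM.

\textsc{Chernozhukov, V., I. Fern\'andez-Val, and B. Melly} (2013): ``Inference on Counterfactual Distributions,'' \emph{Econometrica}, 81, 2205--2268.

\textsc{Dette, H., K. Kokot, and S. Volgushev} (2020): ``Testing Relevant Hypotheses in Functional Time Series via Self-Normalization,'' \emph{Journal of the Royal Statistical Society, Series B}, 82, 629--660.

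\textsc{Dette, H., K. M\"ollenhoff, and D. Wied} (2025): ``Practically Significant Differences between Conditional Distribution Functions,'' arXiv:2506.06545.

\textsc{Foresi, S. and F. Peracchi} (1995): ``The Conditional Distribution of Excess Returns: An Empirical Analysis,'' \emph{Journal of the American Statistical Association}, 90, 451--466.

\textsc{Heinrichs, F. and F. Mies} (2026): ``Self-Normalised Change Point Tests That Remain Pivotal under Non-Stationarity,'' arXiv:2610.39404.

\textsc{Ibragimov, R. and U. K. M\"uller} (2010): ``$t$-Statistic Based Correlation and Heterogeneity Robust Inference,'' \emph{Journal of Business and Economic Statistics}, 28, 453--468.

\textsc{Ibragimov, R. and U. K. M\"uller} (2016): ``Inference with Few Heterogeneous Clusters,'' \emph{Review of Economics and Statistics}, 98, 83--96.

\textsc{Lobato, I. N.} (2001): ``Testing That a Dependent Process Is Uncorrelated,'' \emph{Journal of the American Statistical Association}, 96, 1066--1076.

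``Mistaken Identities Lead to Missed Opportunities: Testing for Mean Differences in Partially Matched Data,'' preprint, arXiv:2312.14689.

\textsc{M\"uller, U. K. and M. W. Watson} (2022): ``Spatial Correlation Robust Inference,'' \emph{Econometrica}, 90, 2901--2935.

\textsc{Shao, X.} (2010): ``A Self-Normalized Approach to Confidence Interval Construction in Time Series,'' \emph{Journal of the Royal Statistical Society, Series B}, 72, 343--366.

``Two-Sample Testing with Hidden Pairing: Calibration and Detection,'' preprint, arXiv:2612.23593.

\textsc{Zhao, Z. and X. Li} (2013): ``Inference for Modulated Stationary Processes,'' \emph{Bernoulli}, 19, 205--227.
\par}

\appendix
\section{Appendix}

We first prove the matrix comparison used in Theorem \ref{main}. A \emph{Z-matrix} here is a real symmetric matrix with nonpositive off-diagonal entries. We need two standard facts. First, the inverse of a positive definite Z-matrix has nonnegative entries (Berman and Plemmons, 1994, Chapter 6). Second, if $S$ is a Z-matrix and $u$ has positive entries, expanding the squares gives
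\begin{equation}\label{ground}
z^\top Sz=\sum_i\frac{(Su)_i}{u_i}z_i^2+\sum_{i<j}|S_{ij}|u_iu_j\Big(\frac{z_i}{u_i}-\frac{z_j}{u_j}\Big)^2 .
\end{equation}

\begin{lemma}\label{matrix}
Let $H$ and $S$ be $k\times k$ Z-matrices, not necessarily semidefinite, with $H+S\succ0$. There is a diagonal matrix $D$ with nonnegative entries such that $H+D\succ0$ and
\[
n_-(H-\theta D)\le n_-(H-\theta S)\qquad\text{for all }\theta>0 .
\]
\end{lemma}

\begin{proof}
We use induction on $k$. The vector $u=(H+S)^{-1}\one$ has positive entries. Put $E=\diag((Su)_i/u_i)$. By \eqref{ground}, $E\preceq S$, and hence
\begin{equation}\label{step1}
n_-(H-\theta E)\le n_-(H-\theta S),\qquad\theta>0 .
\end{equation}
Since $(H+E)u=\one$, applying \eqref{ground} to $H+E$ shows that $H+E\succ0$. If $E$ has nonnegative entries, we take $D=E$.

Otherwise we may assume that $E_{kk}=-\eta<0$. Then $h=H_{kk}>\eta$. For $k=1$ the choice $D=0$ works. For $k\ge2$ write
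\[
H=\begin{pmatrix}H_0&-b\\-b^\top&h\end{pmatrix},\qquad
E=\begin{pmatrix}E_0&0\\0&-\eta\end{pmatrix},
\]
where $b$ has nonnegative entries. The matrices
\[
\tilde H=H_0-\frac{bb^\top}h,\qquad \tilde S=E_0-\frac{\eta}{h(h-\eta)}bb^\top
\]
are Z-matrices of order $k-1$. Their sum $H_0+E_0-bb^\top/(h-\eta)$ is the Schur complement of the last diagonal entry in $H+E$, and so it is positive definite.

For $\theta>0$, the last diagonal entry $h+\theta\eta$ of $H-\theta E$ is positive. Its Schur complement is
\[
\tilde H-\theta E_0+\frac{\theta\eta}{h(h+\theta\eta)}bb^\top\ \preceq\ \tilde H-\theta\tilde S .
\]
Therefore
\begin{equation}\label{step2}
n_-(\tilde H-\theta\tilde S)\le n_-(H-\theta E).
\end{equation}
The induction hypothesis for $(\tilde H,\tilde S)$ gives a diagonal matrix $\tilde D$, and we put $D=\diag(\tilde D,0)$. For every real $\theta$, the Schur complement of the entry $h>0$ in $H-\theta D$ is $\tilde H-\theta\tilde D$. Taking $\theta=-1$ shows that $H+D\succ0$. For $\theta>0$,
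\[
n_-(H-\theta D)=n_-(\tilde H-\theta\tilde D)\le n_-(\tilde H-\theta\tilde S),
\]
and the assertion follows from \eqref{step2} and \eqref{step1}.
\end{proof}

It remains to derive the limit process used in Section \ref{sec2}.

\begin{lemma}\label{clt}
If Assumption \ref{ass} holds and $C_n\to C$ weakly, then \eqref{weak} and \eqref{cov} hold.
\end{lemma}

\begin{proof}
For $t\in[0,1]$ let $\G_n(t)$ be $\sqrt n/\tau$ times the leading term on the right of \eqref{lin}. Donsker's theorem applies to each file separately. Hence $\G_n$ is asymptotically tight, and its limit points have continuous paths.

The two marginals of $C$ have Lebesgue densities bounded by $\{\omega/(1-\omega)\}^{1/2}$ and by its reciprocal, respectively. For a step function $f$, the Cauchy--Schwarz inequality therefore gives
\[
\Big|\int f(s)f(t)\,C(ds,dt)\Big|\le\int_0^1f^2(s)\,ds,
\]
which is the inequality in \eqref{cov}. The discontinuities of $f(s)f(t)$ form a $C$-null set. Only linked observations are correlated, so
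\[
\Var\Big(\int f\,d\G_n\Big)=\int_0^1f^2(s)\,ds
-\frac{2n\,\E[\phi_1(W^1)\phi_2(W^2)]}{\tau^2\sqrt{n_1n_2}}\int f(s)f(t)\,C_n(ds,dt)+o(1).
\]
This converges to the variance in \eqref{cov}.

Finally, $\int f\,d\G_n$ is a sum of at most $n$ independent centered terms, one for each individual. Each term is bounded in absolute value by a constant times $n^{-1/2}$ times a copy of $|\phi_1(W^1)|$, of $|\phi_2(W^2)|$ or of their sum. Lindeberg's condition holds, and the Cram\'er--Wold device gives convergence of the finite-dimensional distributions. Together with \eqref{lin}, this proves \eqref{weak}.
\end{proof}

\end{document}
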